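# Delegated Bidding with Private Valuations: The Trading Post Guarantee Ends at Nash Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

In delegated bidding, centers such as food banks spend an artificial currency on divisible items and then share the items among the individuals they serve. Aggarwal, Mertzanidis, Psomas and Wang studied the Trading Post mechanism with proportional budgets under complete information. They bounded its Price of Anarchy by $2\ell$ for every $p$-mean welfare objective with $p\le1$, and by $2$ for Nash social welfare ($p=0$). Here $\ell$ is the rank of the valuation matrix times its incoherence.

We determine for which $p$ a guarantee survives when valuations are private. Centers have independent types from finite sets, the centers and the designer maximize expected $p$-mean welfare, and we consider the worst Bayes–Nash equilibrium. For every $p<0$ the Price of Anarchy is infinite, already with three centers and $\ell=3$. For Nash social welfare it is $2^{\Theta(\ell)}$. For $p>0$ it is at most $\ell\cdot 2^{O(1/\sqrt p)}$, and the exponential dependence on $1/\sqrt p$ is necessary. The exponential loss comes from delegation: if the members of each center share one valuation, the bound is $O(\ell)$ for all $p\in[0,1]$.

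For utilitarian welfare the bound $2\ell$ survives, and for integer $\ell$ no mechanism without money can guarantee better than $\ell$. The First-Price auction with proportional budgets has Price of Anarchy $\Omega(\ell^{3/2})$ even under complete information, which answers an open question of Aggarwal et al.

## 1 Introduction

Feeding America sells donated food to food banks in a First-Price auction that uses an artificial currency [Pre22]. Each food bank bids for a population whose members want different things. Aggarwal, Mertzanidis, Psomas and Wang [AMPW24] modeled this as *delegated bidding*, and evaluated auctions by the generalized $p$-mean of the individuals' utilities. This family includes utilitarian ($p=1$), Nash ($p=0$) and egalitarian ($p=-\infty$) social welfare.

They recommend replacing the First-Price auction with the Trading Post mechanism, which divides each item in proportion to the bids on it. For every $p\le0$, this change takes the Price of Anarchy from infinite to finite.

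That guarantee concerns pure Nash equilibria, in which each food bank responds to the actual bids of the others. A real food bank knows the needs of its own population, but it can only forecast the needs of the rest. This paper asks how much of the guarantee remains in that case.

### 1.1 Our contribution

We keep the model of [AMPW24] and make one change: the valuations of a center's members are its private type. Types are independent and take finitely many values. A center maximizes the expected $p$-mean of its members' utilities, and the designer cares about the expected $p$-mean of everyone's utilities. In every realization, the rank of the valuation matrix times its incoherence is at most $\ell$.

The Price of Anarchy of the Trading Post mechanism with proportional budgets is then as follows.

| | $p<0$ | $p=0$ | $0<p\le 1$ |
|---|---|---|---|
| Complete information [AMPW24] | $\le 2\ell$ | $\le 2$ | $\le 2\ell$ |
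| Private valuations (this paper) | $\infty$ for $\ell\ge3$ | $2^{\Theta(\ell)}$ | $\le\ell\cdot2^{O(1/\sqrt p)}$ |

We start with the lower bounds. For $p<0$, a single center with two possible types makes the Price of Anarchy infinite, even if one type has probability $0.99$ (Theorem 1). For these objectives, the worst-case advantage over the First-Price auction disappears. For $p\ge0$, the same construction gives a lower bound of $2^{\Omega(\min\{\ell,1/\sqrt p\})}$ (Theorem 2). In both cases the loss occurs in every realization of the types.

In the construction, a center usually obtains almost all of an item that its members need with a tiny bid. Occasionally a large center competes for that item. Protecting against this event is not worth the currency, so the center accepts that those members will sometimes receive almost nothing. Every realization puts some center in this position.

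We then prove an upper bound of $\ell\cdot2^{O(\min\{\ell,1/\sqrt p\})}$ for all $p\in[0,1]$ (Theorem 3). The usual deviation argument controls only a center's *expected* utility, which is high even in our bad examples. We instead use the first-order conditions of a best response to bound how far realized utility can fall below its mean. A large fall requires a center that has little use for additional currency. A rank argument shows that the expected number of such centers is $O(\ell)$.

The exponential loss needs both private information and delegation. If the members of each center share one valuation, the bound becomes $O(\ell)$ for all $p\in[0,1]$. For Nash social welfare, the expected logarithm of the loss is then at most $4$ (Theorem 4).

Finally, for $p=1$ the bound of $2\ell$ survives, and for integer $\ell$ it is within a factor of two of what any mechanism without money can guarantee (Theorem 5). Aggarwal et al. ask whether First-Price or Trading Post is better for this objective [AMPW24, footnote 2]. With proportional budgets, we raise their First-Price lower bound from $\Omega(\sqrt\ell)$ to $\ell^{3/2}$ (Theorem 6). Trading Post is therefore better for every integer $\ell\ge5$.

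### 1.2 Related Work

**Delegation.** The closest work is [AMPW24], from which we take the model and the parameter $\ell$. Deligkas et al. [DFI+26] study fairness notions for a similar two-level allocation problem.

**The Trading Post Mechanism.** The mechanism is due to Shapley and Shubik [SS77]. Brânzei, Gkatzelis and Mehta [BGM22] show that, under complete information, its equilibria approximate Nash social welfare within a factor of $2$ for all concave utilities. At $p=0$, the centers in Theorem 2 have linear or Cobb–Douglas utilities. That constant therefore does not extend to the expected Nash social welfare of Bayes–Nash equilibria.

**Proportional Sharing with Incomplete Information.** When bids are paid in money, Bayes–Nash guarantees for the sum of values appear in [ST13, CV16, CST15]. Cai, Li and Wu [CLW26] analyze a Bayesian version of Trading Post with artificial currency, and extend the deviation of [BGM22] by using expected prices. Our Lemma 3 is that deviation, adapted to the utilities of centers. These works bound expected utilities, whereas for $p<1$ our objective also depends on how the realized utilities are distributed.

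**Truthful Mechanisms without Money.** The Partial Allocation mechanism of Cole, Gkatzelis and Goel [CGG13] is truthful for utilities that are homogeneous of degree one. It gives each bidder at least a $1/e$ fraction of its value in the weighted Nash-optimal allocation, at the cost of eliciting entire utility functions and discarding resources. So the exponential loss for Nash social welfare is not forced by private information. Guo and Conitzer [GC10] and Han et al. [HSTZ11] prove utilitarian lower bounds for strategyproof mechanisms. Theorem 5 is a simple Bayesian counterpart.

## 2 Preliminaries

There are $m$ divisible items in unit supply and $n$ individuals. Individual $i$ has an additive valuation $a_i\in\mathbb R^m_{\ge0}$ with $\|a_i\|_2=1$. The individuals are partitioned among centers. Center $c$ has $k_c$ members, and its weight is $w_c=k_c/n$.

For $p\le1$, the $p$-mean of $u_1,\dots,u_k$ is $(\frac1k\sum_iu_i^p)^{1/p}$. It is the geometric mean for $p=0$ and the minimum for $p=-\infty$.

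The utility $U_c(x)$ of center $c$ for a bundle $x$ is the largest $p$-mean of its members' utilities over all ways to split $x$ among them. This function is nondecreasing, concave and homogeneous of degree one. If each center $c$ receives $x_c$, the $p$-mean welfare of the population is the $w$-weighted $p$-mean of the numbers $U_c(x_c)$. We write $\mathrm{OPT}$ for its maximum over feasible allocations.

**The Trading Post Mechanism.** Center $c$ places nonnegative bids $b_{cj}$ with $\sum_jb_{cj}\le k_c$. It receives the fraction $b_{cj}/\sum_db_{dj}$ of item $j$, where $0/0=0$.

**Matrix Coherence.** Let $A$ be the matrix with columns $a_i$, and let $\Pi$ be the orthogonal projection onto its column space. The rank of $A$ times its coherence equals $m\max_j\|\Pi e_j\|_2^2$. We write $A\in\mathcal W_\ell$ if this number is at most $\ell$. Every matrix with $m$ rows lies in $\mathcal W_m$. Since $\sum_j\|\Pi e_j\|_2^2$ equals the rank, every matrix in $\mathcal W_\ell$ has rank at most $\ell$.

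As observed in [AMPW24], $A\in\mathcal W_\ell$ implies $a_{ij}=\Pi e_j\cdot a_i\le\sqrt{\ell/m}$, and hence $\|a_i\|_1\ge\sqrt{m/\ell}$. With $H=\sqrt{m\ell}/n$, this gives
$$\mathrm{OPT}\le H\qquad\text{and}\qquad U_c(w_c\mathbf 1)\ge H/\ell.\tag{1}$$

**Bayesian Price of Anarchy.** The sizes $k_c$ are public. Each center independently draws a type from a finite set, according to a public distribution with full support. The type determines its members' valuations. The instance lies in $\mathcal W_\ell$ if every realized matrix does.

A *Bayes–Nash equilibrium* assigns to each type of each center a bid vector that maximizes the expectation of $U_c$. Different types may have the same valuations, so this covers mixed strategies with finite support. Let $\mathrm{EQ}$ be the realized $p$-mean welfare in an equilibrium of the Trading Post mechanism. We define
$$\mathrm{BPoA}_{p,\ell}=\sup\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{EQ}]},$$
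where the supremum ranges over instances in $\mathcal W_\ell$ and their equilibria. Restricting to one type per center gives the Price of Anarchy of [AMPW24].

## 3 Negative Results for the Trading Post Mechanism

Both lower bounds use one family of instances. Its parameters are integers $K,k\ge2$ and $L>K$, a number $z\in(0,1)$, a vector $\varepsilon\in[0,z]^K$, and positive probabilities $\delta_1,\dots,\delta_K$ that sum to one. The items are $0,1,\dots,K$. We describe the centers together with their intended bids.

- There are $K$ *small centers*, each with a single type. Small center $c$ has $k-1$ *specialists* with valuation $e_c$ and one member with valuation $e_0$. It bids $z$ on item $c$ and $k-z$ on item $0$.
- One *large center* has $L$ members, and has type $\tau\in[K]$ with probability $\delta_\tau$. It bids $\varepsilon_c$ on each item $c\in[K]\setminus\{\tau\}$, and $h_\tau=L-\sum_{c\ne\tau}\varepsilon_c\ge1$ on item $\tau$. Its members share one unit valuation vector. This vector is zero on item $0$, and on item $j\in[K]$ it is proportional to $(z+b_j)^2$, where $b_j$ is the bid just specified.

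The instance lies in $\mathcal W_{K+1}$. The equal split shows that $\mathrm{OPT}\ge1/n$.

The large center's utility is concave in its bids. Its marginal utility on item $j\in[K]$ is proportional to $(z+b_j)^2\cdot z/(z+b_j)^2$, which does not depend on $j$. It is therefore best responding, for every $\varepsilon$ and every $p$.

It remains to choose $\varepsilon$ so that the small centers best respond too. Call small center $c$ *contested* when $\tau=c$. The opposing bid $P$ on item $c$ is $h_c$ when $c$ is contested, and $\varepsilon_c$ otherwise. The center receives $x=z/(z+P)$ of item $c$ and $s=1/K$ of item $0$.

Its utility $V$ is the $p$-mean of one copy of $s$ and $k-1$ copies of $u=x/(k-1)$. For finite $p$, the partial derivatives are
$$V_x=\frac1k\Big(\frac Vu\Big)^{1-p},\qquad V_s=\frac1k\Big(\frac Vs\Big)^{1-p}.$$
Moving currency from item $0$ to item $c$ changes its expected utility at the rate
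$$F_c(\varepsilon)=\mathbb E\Big[V_x\,\frac{P}{(z+P)^2}-\kappa V_s\Big],\qquad\text{where }\ \kappa=\frac{K-1}{K^2(k-z)}.$$

**Lemma 1.** *Let $p$ be finite. Suppose that, for every $c$, we have $F_c<0$ on the face $\varepsilon_c=0$ of $[0,z]^K$ and $F_c>0$ on the face $\varepsilon_c=z$. Then the intended bids form a Bayes–Nash equilibrium for some $\varepsilon\in(0,z)^K$.*

*Proof.* The Poincaré–Miranda theorem states that a continuous map from a $K$-dimensional cube to $\mathbb R^K$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. So all $F_c$ vanish at some $\varepsilon$. This point is interior because the signs are strict.

A small center loses nothing by spending its entire budget on its two valued items. Its expected utility is concave along this budget line, and has derivative $F_c=0$ at the intended bids. ∎

**Theorem 1.** *For every $p\in[-\infty,0)$, $\mathrm{BPoA}_{p,3}=\infty$. This holds with three centers, of which only one has private information. That center has two types, with any prescribed positive probabilities.*

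*Proof.* Take $K=k=2$, so that $s=1/2$ and $\kappa\in[1/8,1/4]$. Let $\delta=\min\{\delta_1,\delta_2\}$ and $\Gamma=2^{1/|p|}$, with $\Gamma=1$ for $p=-\infty$. Fix $L>1+16\Gamma/\delta$, and let $z<\delta/(2\Gamma)$. Note that $h_c\ge L-1$.

First let $p$ be finite. We have $V\le\Gamma\min\{x,s\}$, and hence $V_x,V_s\le\Gamma$.

- If $\varepsilon_c=0$, an uncontested center has $P=0$ and $V\ge s$, so $V_s\ge1/2$. Thus $F_c\le\Gamma/(L-1)-\delta/16<0$.
- If $\varepsilon_c=z$, an uncontested center has $x=s$, so $V_x=1/2$. Thus $F_c\ge\delta/(8z)-\Gamma/4>0$.

Lemma 1 gives an equilibrium.

For $p=-\infty$, take $\varepsilon_1=\varepsilon_2=z$. Then $V=\min\{x,s\}$, with $x=s$ when the center is uncontested and $x<s$ when it is contested. Lowering the bid on item $c$ lowers $V$ in both cases. Raising it changes expected utility at a rate of at most $1/(L-1)-\delta/8<0$. By concavity, the bids form an equilibrium.

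In each realization, the specialist of the contested center has utility at most $z$. Therefore $\mathrm{EQ}\le n^{1/|p|}z$, while $\mathrm{OPT}\ge1/n$. The population $n=L+4$ does not depend on $z$, so the ratio tends to infinity as $z\to0$. ∎

For $p\ge0$ the bid $z$ cannot be arbitrarily small, because the marginal utility of a contested center grows without bound as $z\to0$. When the center has many specialists, however, this growth is very slow.

**Theorem 2.** *For every integer $K\ge10$ and every $p\in[0,1/K^2]$,*
$$\mathrm{BPoA}_{p,K+1}\ge\frac{e^{K/22}}{11K}.$$
*Consequently, $\mathrm{BPoA}_{p,\ell}\ge2^{\Omega(\min\{\ell,1/\sqrt p\})}$ as $\min\{\ell,1/\sqrt p\}\to\infty$.*

*Proof.* Take $k=K^2$, $L=9K^3$, $z=2^{-k}$ and $\delta_c=1/K$. Then $n=10K^3$, $h_c\ge8K^3$ and $(K-1)/k^2\le\kappa\le1$. We always have $u\le V\le s$, so $V_s\le1/k\le V_x$.

*The equilibrium.* If $\varepsilon_c=z$, then $F_c\ge(1-1/K)/(4kz)-1/k>0$.

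Now let $\varepsilon_c=0$. An uncontested center has $V\ge u\ge1/k$, so $V_s\ge V/(ks)\ge1/(kK)$. The uncontested case therefore contributes to $F_c$ at most
$$-\Big(1-\frac1K\Big)\cdot\frac{K-1}{k^2}\cdot\frac1{kK}\le-\frac{0.81}{K^6}.$$

A contested center has $x\ge z/(L+1)$, so $s/u\le10K^42^k$. For $K\ge10$ this gives $(s/u)^{1/k}\le2.4$. Since $p\le1/k$ and $p$-means increase with $p$,
$$\frac Vu\le\Big(1+\frac{(s/u)^{1/k}-1}{k}\Big)^k\le e^{1.4}<5.$$
Hence $V_x\le5/k$, and the contested case contributes at most
$$\frac1K\cdot\frac5k\cdot\frac1{8K^3}=\frac{0.625}{K^6}.$$
So $F_c<0$, and Lemma 1 gives an equilibrium.

*The welfare.* In each realization, the specialists of the contested center form a fraction $f=(k-1)/n\ge1/(11K)$ of the population. Each has utility at most $2^{-k}/(k-1)$.

All utilities together sum to at most $m=K+1$. So the remaining individuals have average utility, and hence $p$-mean, at most $1/(k-1)$. For $p>0$ we obtain
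$$(k-1)\,\mathrm{EQ}\le\big(1-f(1-2^{-kp})\big)^{1/p}\le e^{-fk/2},$$
using $1-2^{-v}\ge v/2$ for $v\in[0,1]$. For $p=0$ we have directly $(k-1)\,\mathrm{EQ}\le2^{-fk}\le e^{-fk/2}$.

Since $\mathrm{OPT}\ge1/n$, the ratio in every realization is at least $fe^{fk/2}\ge e^{K/22}/(11K)$. For the last claim, take $K=\lfloor\min\{\ell-1,1/\sqrt p\}\rfloor$. ∎

## 4 The Trading Post Mechanism for $p\ge0$

In this section we show that the exponent in Theorem 2 has the right order. Section 4.1 compares a center's realized and expected utilities, Section 4.2 brings in the rank, and Section 4.3 proves the upper bounds.

Throughout, fix $p\in[0,1]$, an instance in $\mathcal W_\ell$, and an equilibrium. Let $r\le\ell$ be the largest rank of a realized valuation matrix. Let $\bar T_j$ be the expected total bid on item $j$, so that $\sum_j\bar T_j\le n$.

### 4.1 Implications of Best Responses

Fix a center and one of its types, and drop the index $c$. The center has $k$ members, weight $w$, utility function $U$ and bid vector $b$.

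A *state* is a realization of the other centers' types. Unless we say otherwise, expectations in Sections 4.1 and 4.2 are over states. Let $P_j$ be the total opposing bid on item $j$. By independence, $\mathbb E[P_j]\le\bar T_j$.

The first lemma is the standard arithmetic–geometric mean device from geometric programming.

**Lemma 2.** *Let $x$ be a bundle with support $S$ and $U(x)>0$. There is a probability vector $\sigma$ on $S$ such that, for all bundles $z$ supported in $S$,*
$$U(x)\prod_{j\in S}\Big(\frac{z_j}{x_j}\Big)^{\sigma_j}\le U(z)\le U(x)\sum_{j\in S}\sigma_j\frac{z_j}{x_j}.$$
*As a function of the coordinates in $S$, $U$ is differentiable at $x$, with partial derivatives $\sigma_jU(x)/x_j$.*

*Proof.* Let $y$ be an optimal split of $x$, with utilities $u_i$. For members with $u_i>0$, put $\pi_i=\frac1k(u_i/U(x))^p$. These numbers sum to one. Define $\sigma_j=\sum_i\pi_ia_{ij}y_{ij}/u_i$.

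Split $z$ by giving member $i$ the amount $y_{ij}z_j/x_j$ of item $j$. By the AM–GM inequality, her new utility $u_i'$ satisfies
$$u_i'/u_i\ge\prod_j(z_j/x_j)^{a_{ij}y_{ij}/u_i}.$$
The ratio of the new $p$-mean to $U(x)$ is the $\pi$-weighted $p$-mean of the ratios $u_i'/u_i$. Since $p\ge0$, it is at least $\prod_i(u_i'/u_i)^{\pi_i}$. This proves the left inequality.

The concave function $U$ thus has a smooth lower bound that touches it at $x$. Every supergradient of $U$ at $x$ must equal the gradient of this lower bound. This gives differentiability, and the supergradient inequality is the right inequality. ∎

From now on, $x$ is the center's random equilibrium bundle. Put
$$\bar x=\mathbb E[x],\qquad\bar U=\mathbb E[U(x)],\qquad R=1+\frac{\bar x\cdot\bar T}{k}.$$
The next lemma uses the deviation of [BGM22, CLW26].

**Lemma 3.** *For every $z\in[0,1]^m$, we have $U(z)\le(1+z\cdot\bar T/k)\,\bar U$. In particular, $\bar U\ge H/(2\ell)$.*

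*Proof.* Assume $U(z)>0$ and let $\eta>0$. Consider the bids $b_j'=\alpha z_j(\bar T_j+\eta)$, with $\alpha$ chosen so that they sum to $k$. Let $x'$ be the resulting bundle. For $z_j>0$, the function $\ln(b_j'/(b_j'+P_j))$ is convex and decreasing in $P_j$. Hence
$$\mathbb E[\ln x_j']\ge\ln\frac{\alpha z_j}{\alpha z_j+1}\ge\ln\frac{z_j}{1+1/\alpha}.$$
Lemma 2, applied at $z$, gives $\mathbb E[\ln U(x')]\ge\ln\big(U(z)/(1+1/\alpha)\big)$. So $\bar U\ge\mathbb E[U(x')]\ge U(z)/(1+1/\alpha)$. Now let $\eta\to0$.

For the second claim, take $z=w\mathbf 1$ and use (1). ∎

In every state, $x$ has the same support $S$ as $b$. Since $\bar U>0$, it follows that $U(x)>0$ in every state. We study the ratio
$$t=U(x)/\bar U,\qquad\text{which satisfies }\mathbb E[t]=1.$$

Let $\sigma$ be the random vector given by Lemma 2 at $x$. Because $b$ is a best response, the partial derivatives of expected utility in the bids on $S$ have a common value $\lambda\ge0$. Since $\partial x_j/\partial b_j=x_j(1-x_j)/b_j$, this says
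$$\mathbb E[t\sigma_j(1-x_j)]=\theta\beta_j\quad\text{for }j\in S,\qquad\text{where }\ \theta=\frac{\lambda k}{\bar U},\quad\beta_j=\frac{b_j}k.\tag{2}$$
The number $\theta$ measures how useful additional currency would be to the center.

If $\lambda=0$, then $x_j=1$ whenever $\sigma_j>0$. By the right inequality of Lemma 2, no state is then better than any other, so $t=1$ in every state.

If $\lambda>0$, the center spends its whole budget, so $\beta$ is a probability vector. In this case define
$$\rho=\sum_{j\in S}\beta_j\frac{\bar x_j}{x_j}=\frac1k\sum_{j\in S}\bar x_j(b_j+P_j).$$
Since all bids together sum to at most $n$,
$$\mathbb E[\rho]\le R\qquad\text{and}\qquad w\rho\le1.\tag{3}$$

**Lemma 4.** *Suppose $\lambda>0$. There is a random variable $G\ge0$ with $\mathbb E[G]=1$ such that, in every state:*

*(a) $\sqrt t+\sqrt{\theta G\rho}\ge1$;*

*(b) $\ln(1/t)\le\ln4+\rho+2\min\big\{G\rho,\sqrt{G\rho/\theta}\big\}$;*

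*(c) if $U$ is linear, then $t\ge\theta/\rho$.*

*Proof.* All sums and products are over $S$. Put $q_j=\mathbb E[t\sigma_j]$. This is a probability vector, and (2) gives $q_j\ge\theta\beta_j>0$. Define
$$G_j=\frac{t\sigma_j(1-x_j)}{\theta\beta_j},\qquad G=\sum_jq_jG_j,\qquad\gamma_j=\frac{t\sigma_j\bar x_j}{q_jx_j}.$$
By (2), $\mathbb E[G]=1$. We prove three inequalities about $\gamma$.

First, let $\xi$ be a fixed positive vector, and write $\xi x$ for the coordinatewise product. Concavity, Lemma 2, and Jensen's inequality under the density $t$ give
$$U(\xi\bar x)\ge\mathbb E[U(\xi x)]\ge\bar U\,\mathbb E\Big[t\prod_j\xi_j^{\sigma_j}\Big]\ge\bar U\prod_j\xi_j^{q_j}.$$
In any one state, the right inequality of Lemma 2 gives $U(\xi\bar x)\le\bar U\sum_jq_j\gamma_j\xi_j$. For that state, choose $\xi_j=1/(\gamma_j+\eta)$ and let $\eta\to0$. We find that every $\gamma_j$ is positive and that
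$$\sum_jq_j\ln\gamma_j\ge0.\tag{4}$$

Second, writing $1/x_j=1+(1-x_j)/x_j$ and using $\bar x_j\le1$, we have
$$q_j\gamma_j\le t\sigma_j+\theta G_j\beta_j\bar x_j/x_j.$$
By the Cauchy–Schwarz inequality,
$$\sum_jq_j\sqrt{\gamma_j}\le\sum_j\sqrt{q_j\cdot t\sigma_j}+\sum_j\sqrt{q_jG_j\cdot\theta\beta_j\bar x_j/x_j}\le\sqrt t+\sqrt{\theta G\rho}.\tag{5}$$

Third, Jensen's inequality and $\beta_j/q_j\le1/\theta$ give
$$\sum_j\beta_j\ln\gamma_j=\ln t+\sum_j\beta_j\ln\frac{\sigma_j}{q_j}+\sum_j\beta_j\ln\frac{\bar x_j}{x_j}\le\ln\frac{t\rho}\theta.\tag{6}$$

Part (a) follows from (4), (5) and the AM–GM inequality. If $U$ is linear, then every $\gamma_j$ equals $1$, so (6) gives (c).

For (b), we may assume $t\le1/4$. In (4), write $q_j=\theta\beta_j+(q_j-\theta\beta_j)$. Bound the first part by (6). Bound the second part by $\ln\gamma\le2(\sqrt\gamma-1)$ and (5). The result is
$$0\le\theta\ln\frac{t\rho}\theta+2\sqrt t+2\sqrt{\theta G\rho}-2(1-\theta).$$
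Using $2\sqrt t\le1$ and dividing by $\theta$,
$$\ln\frac1t\le\ln\rho+2+\Big(\ln\frac1\theta-\frac1{2\theta}\Big)+\Big(2\sqrt{G\rho/\theta}-\frac1{2\theta}\Big).$$
The first bracket is at most $\ln2-1$. The second is at most $2\sqrt{G\rho/\theta}$, and by AM–GM it is also at most $2G\rho$. Finally, $\ln\rho+1\le\rho$. ∎

### 4.2 Implications of Low Rank

By Lemma 4(b), the expectation of $\ln(1/t)$ can be much larger than $R$ only when $\theta R$ is small. We show that few centers are in this situation.

Assume $p<1$, and consider a type with $\lambda>0$. In each state fix an optimal split of $x$, with utilities $u_i$. Ignore members who value no item of $S$, since their utility is always zero. Because $p<1$, every other member has $u_i>0$ in every state. Put
$$\pi_i=\frac1k\Big(\frac{u_i}{U(x)}\Big)^p,\qquad\omega_i=\frac{\pi_iU(x)}{u_i}=\frac1k\Big(\frac{U(x)}{u_i}\Big)^{1-p}.$$
Here $\omega_i$ is the derivative of the $p$-mean with respect to $u_i$, and $\pi_i$ is a nonincreasing function of $\omega_i$. Let $\hat\omega_i$ be a lower quartile of $\omega_i$, meaning that
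$$\Pr[\omega_i\le\hat\omega_i]\ge1/4\qquad\text{and}\qquad\Pr[\omega_i\ge\hat\omega_i]\ge3/4.$$

**Lemma 5.** *If $\bar x_j\le1/8$, then $\hat\omega_ia_{ij}\le64\lambda\bar T_j$ for every member $i$.*

*Proof.* Assume $a_{ij}>0$. The right derivative of expected utility in $b_j$ is at most $\lambda$, even if $j\notin S$. Otherwise, by concavity, moving a little currency from $S$ to $j$ would be profitable.

By Markov's inequality and a union bound, the events $\omega_i\ge\hat\omega_i$, $x_j\le1/2$ and $P_j\le4\bar T_j$ hold together with probability at least $1/4$. In such a state $P_j>0$. Indeed, $P_j=0$ would force $b_j=0$, so any positive bid would win the whole item and the derivative would be infinite.

In these states, raising $b_j$ increases $x_j$ at the rate $(1-x_j)^2/P_j\ge1/(16\bar T_j)$. The center can give the increase to member $i$, and it loses nothing in the other states. Hence $\lambda\ge\frac14\cdot\hat\omega_ia_{ij}/(16\bar T_j)$. ∎

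Call a type *dominant* if $\lambda>0$ and $\hat\omega_ia_{ij}>64r\lambda\bar T_j$ for some member $i$ and item $j$. For each dominant type, fix one such pair as its *witness*.

**Lemma 6.** *Over the draw of all types, the expected number of centers with a dominant type is at most $17r$.*

*Proof.* Let $D$ be the random set of such centers, and let $(i_c,j_c)$ be the witness of $c\in D$. Lemma 5 gives $\bar x_{c,j_c}>1/8$, so $\bar T_{j_c}>0$. Join distinct $c,d\in D$ by an edge if $\bar x_{c,j_d}>1/8$ or $\bar x_{d,j_c}>1/8$. Let $J$ be the number of edges.

The vector $\bar x_c$ depends only on the type of $c$. So, given any dominant type of $d$, independence and Markov's inequality give
$$\sum_{c\ne d}\Pr[\bar x_{c,j_d}>1/8]\le8\sum_{c\ne d}\mathbb E[\bar x_{c,j_d}]\le8.$$
Therefore $\mathbb E[J]\le8\,\mathbb E|D|$.

Suppose the graph has an independent set of $r+1$ centers. On this set, form the matrix
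$$M_{cd}=\frac{\hat\omega_{i_c}\,a_{i_c,j_d}}{\lambda_c\,\bar T_{j_d}}.$$
It arises from the realized valuation matrix by selecting and rescaling rows and columns, so its rank is at most $r$. Its diagonal entries exceed $64r$, and by Lemma 5 its other entries lie in $[0,64]$. It is thus strictly diagonally dominant and has rank $r+1$, a contradiction.

By Turán's theorem, a graph with $|D|\ge1$ vertices and $J$ edges has an independent set of size at least $|D|^2/(|D|+2J)$. Hence $|D|^2\le r(|D|+2J)$. Taking expectations,
$$(\mathbb E|D|)^2\le\mathbb E\big[|D|^2\big]\le17r\,\mathbb E|D|.\qquad∎$$

**Lemma 7.** *If a type has $\lambda>0$ and is not dominant, then $\theta R\ge1/(2048r)$.*

*Proof.* We may assume $\theta R\le1/256$. By Lemma 4(a), $t\le1/4$ implies $\sqrt{\theta G\rho}\ge1/2$. Markov's inequality, Cauchy–Schwarz and (3) then give
$$\Pr[t\le1/4]\le2\sqrt{\theta R}\le1/8.$$

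Let $Y=\sum_i\pi_i\mathbf 1\{\omega_i\le\hat\omega_i\}$, which lies in $[0,1]$. Since $\pi_i$ is nonincreasing in $\omega_i$, we have $\mathbb E[Y]\ge\frac14\sum_i\mathbb E[\pi_i]=\frac14$. Hence
$$\mathbb E[tY]\ge\frac14\Big(\frac14-\frac18\Big)=\frac1{32}.$$

Because the type is not dominant, every state satisfies
$$U(x)\,Y=\sum_i\omega_iu_i\mathbf 1\{\omega_i\le\hat\omega_i\}\le\sum_i\hat\omega_iu_i\le64r\lambda\;x\cdot\bar T.$$
Taking expectations and dividing by $\bar U$ gives $1/32\le64r\theta R$. ∎

### 4.3 Bayesian Price of Anarchy: Upper Bounds

**Theorem 3.** *For all $p\in[0,1]$ and $\ell\ge1$,*
$$\mathrm{BPoA}_{p,\ell}\le\ell\cdot2^{O(\min\{\ell,1/\sqrt p\})},$$
*with an absolute constant in the exponent. Moreover, $\mathrm{BPoA}_{1,\ell}\le2\ell$. Together with Theorem 2, this gives $\mathrm{BPoA}_{0,\ell}=2^{\Theta(\ell)}$.*

*Proof.* For a quantity $X$ defined for each center, write $\langle X\rangle=\sum_cw_c\,\mathbb E[X_c]$, where the expectation is now over all types. Feasibility gives
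$$\langle R\rangle=1+\frac1n\sum_j\bar T_j\sum_c\mathbb E[x_{cj}]\le2.\tag{7}$$

By Lemma 3, $\mathrm{EQ}$ is at least $H/(2\ell)$ times the $w$-weighted $p$-mean of the ratios $t_c$. By (1) and Jensen's inequality,
$$\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{EQ}]}\le2\ell\,e^{\langle\ln(1/t)\rangle},\qquad\text{and for }p>0,\qquad\frac{\mathbb E[\mathrm{OPT}]}{\mathbb E[\mathrm{EQ}]}\le2\ell\,\langle t^p\rangle^{-1/p}.\tag{8}$$
Since $\langle t\rangle=1$, the case $p=1$ follows.

Now let $p<1$. For types with $\lambda=0$, which have $t=1$, set $G=\rho=0$. Then $\langle G\rangle\le1$ and $\langle\rho\rangle\le2$.

**The bound in terms of $\ell$.** We apply Lemma 4(b). For a dominant type, (3) gives $w\,\mathbb E[G\rho]\le1$. For any other type with $\lambda>0$, Cauchy–Schwarz and Lemma 7 give
$$\mathbb E\sqrt{G\rho/\theta}\le\sqrt{R/\theta}\le46\sqrt r\,R.$$
Combining these with Lemma 6 and (7),
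$$\langle\ln(1/t)\rangle\le\ln4+2+34r+184\sqrt r=O(\ell).$$
The first bound in (8) is therefore $\ell\cdot2^{O(\ell)}$.

**The bound in terms of $p$.** Let $p>0$ and $Z=\rho(1+2G)$. By Cauchy–Schwarz, $\langle\sqrt Z\rangle\le\sqrt6$. Lemma 4(b) and the inequality $e^{-v}\ge1-\sqrt v$ give $t^p\ge4^{-p}(1-\sqrt{pZ})$. For $p\le1/24$, it follows that
$$\langle t^p\rangle^{1/p}\ge\tfrac14\big(1-\sqrt{6p}\big)^{1/p}\ge\tfrac14e^{-5/\sqrt p}.$$
This calculation works with any exponent in $(0,1/24]$ in place of $p$. So for $p>1/24$ we have $\langle t^p\rangle^{1/p}\ge\langle t^{1/24}\rangle^{24}=\Omega(1)$. The second bound in (8) is therefore $\ell\cdot2^{O(1/\sqrt p)}$. ∎

The exponential factor requires disagreement inside a center. The next theorem covers, in particular, individuals who bid for themselves. Its proof is in Appendix A.

**Theorem 4.** *Let $p\in[0,1]$. Consider an instance in $\mathcal W_\ell$ in which, for every type of every center, all members have the same valuation. Then every equilibrium satisfies $\mathbb E[\mathrm{OPT}]\le51\ell\,\mathbb E[\mathrm{EQ}]$. For $p=0$, it also satisfies $\mathbb E[\ln(\mathrm{OPT}/\mathrm{EQ})]\le4$.*

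The centers' attitude to risk matters as well. We have assumed that they maximize $\mathbb E[U_c]$, with $U_c$ as defined in [AMPW24]. If $p=0$ and they maximize $\mathbb E[\ln U_c]$ instead, then $\mathbb E[\ln(\mathrm{OPT}/\mathrm{EQ})]\le\ln2$ (see Appendix A). These two kinds of centers have the same pure equilibria under complete information.

## 5 Utilitarian Social Welfare: Lower Bounds for Other Mechanisms

For $p=1$, Theorem 3 preserves the bound of $2\ell$. Two short examples compare this bound with what other mechanisms achieve. Their proofs are in Appendix A.

**Theorem 5.** *Let $p=1$. For every integer $\ell\ge2$ and every $\eta\in(0,1)$, there is an instance in $\mathcal W_\ell$ with the following property. In every Bayes–Nash equilibrium of every mechanism without monetary transfers, the expected welfare is at most $\mathbb E[\mathrm{OPT}]/(\ell-\eta)$.*

In the First-Price auction of [AMPW24], each item goes to its highest bidder, and ties may be broken or split in any way. A center receives nothing if its bids on the items where it is a highest bidder, ties included, sum to more than its budget.

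**Theorem 6.** *Let $p=1$ and let $\ell\ge2$ be an integer. For every tie-breaking rule, the First-Price auction with proportional budgets has pure Price of Anarchy at least $\ell^{3/2}$ on complete-information instances in $\mathcal W_\ell$.*

## References

[AMPW24] Gagan Aggarwal, Marios Mertzanidis, Alexandros Psomas, and Di Wang. Mechanism design with delegated bidding. arXiv:2409.19087, 2024.

[BGM22] Simina Brânzei, Vasilis Gkatzelis, and Ruta Mehta. Nash social welfare approximation for strategic agents. *Operations Research*, 70(1):402–415, 2022.

[CGG13] Richard Cole, Vasilis Gkatzelis, and Gagan Goel. Mechanism design for fair division: Allocating divisible items without payments. In *EC*, 2013.

[CLW26] Yang Cai, Yingkai Li, and Jinzhao Wu. Artificial currency and separate selling: A constant approximation for consumer surplus. arXiv:2611.14509, 2026.

[CST15] George Christodoulou, Alkmini Sgouritsa, and Bo Tang. On the efficiency of the proportional allocation mechanism for divisible resources. In *SAGT*, 2015.

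[CV16] Ioannis Caragiannis and Alexandros A. Voudouris. Welfare guarantees for proportional allocations. *Theory of Computing Systems*, 59(4), 2016.

[DFI+26] Argyrios Deligkas, Michail Fasoulakis, Stavros D. Ioannidis, Alviona Mancho, and Evangelos Markakis. Delegated fair division. arXiv:2607.27743, 2026.

[GC10] Mingyu Guo and Vincent Conitzer. Strategy-proof allocation of multiple items between two agents without payments or priors. In *AAMAS*, 2010.

[HSTZ11] Li Han, Chunzhi Su, Linpeng Tang, and Hongyang Zhang. On strategy-proof allocation without payments or priors. In *WINE*, 2011.

[Pre22] Canice Prendergast. The allocation of food to food banks. *Journal of Political Economy*, 130(8):1993–2017, 2022.

[SS77] Lloyd Shapley and Martin Shubik. Trade using one commodity as a means of payment. *Journal of Political Economy*, 85(5):937–968, 1977.

[ST13] Vasilis Syrgkanis and Éva Tardos. Composable and efficient mechanisms. In *STOC*, 2013.

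## A Missing Proofs

*Proof of Theorem 4.* Every $U_c$ is linear. If $t\le1/4$, then $\lambda>0$. Lemma 4(a) then gives $\theta\ge1/(4G\rho)$, and Lemma 4(c) gives $t\ge1/(4G\rho^2)$.

Since $\ln v\le v/e$, in all cases $\ln(1/t)\le\ln4+(G+2\rho)/e$. Therefore $\langle\ln(1/t)\rangle\le\ln4+5/e$. By (8), the ratio of expectations is at most $8e^{5/e}\ell\le51\ell$.

For $p=0$, fix a realization and let $(z_c)$ be an optimal allocation to the centers. Lemma 3 and Jensen's inequality give
$$\sum_cw_c\ln\frac{U_c(z_c)}{\bar U_c}\le\ln\sum_cw_c\Big(1+\frac{z_c\cdot\bar T}{k_c}\Big)\le\ln2.\tag{9}$$
Hence $\mathbb E[\ln(\mathrm{OPT}/\mathrm{EQ})]\le\ln2+\langle\ln(1/t)\rangle\le\ln8+5/e<4$. ∎

*Centers that maximize expected log utility.* The proof of Lemma 3 bounds the expected logarithm of the utility of a deviation. For such centers, that lemma and (9) therefore hold with $\bar U_c$ replaced by $\exp\mathbb E[\ln U_c(x_c)\mid\text{type of }c]$. Taking expectations in (9) gives $\mathbb E[\ln(\mathrm{OPT}/\mathrm{EQ})]\le\ln2$. ∎

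*Proof of Theorem 5.* Take $m=\ell$ items, a small $\epsilon>0$, and $n$ centers with one member each. With probability $1-\epsilon^2$, a center has the *common* valuation
$$v=\Big(\sqrt{1-(\ell-1)\epsilon^2},\ \epsilon,\ \dots,\ \epsilon\Big).$$
Otherwise it has one of the *rare* valuations $e_2,\dots,e_\ell$, chosen uniformly.

Fix an equilibrium of any mechanism. Let $Y_c$ be the expected utility of center $c$ when its valuation is common. A common type can imitate any rare type and obtain at least $\epsilon$ times that type's expected utility. So each rare type of $c$ has expected utility at most $Y_c/\epsilon$.

In each realization, the common types together obtain at most $\|v\|_1\le1+\ell\epsilon$. Thus $(1-\epsilon^2)\sum_cY_c\le1+\ell\epsilon$. The expected sum of all utilities is at most
$$(1-\epsilon^2+\epsilon)\sum_cY_c\le(1+\ell\epsilon)\Big(1+\frac{\epsilon}{1-\epsilon^2}\Big).$$

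As $n\to\infty$, all valuations are present with probability tending to one. When they are, the optimal sum of utilities is $\ell-1+\sqrt{1-(\ell-1)\epsilon^2}$. Choosing $\epsilon$ small and then $n$ large proves the theorem. ∎

*Proof of Theorem 6.* Take $m=\ell$ items and a small $\epsilon>0$. The centers and their bids are as follows.

- Center $1$ has three members, who value every item at $1/\sqrt\ell$. It bids $3$ on item $1$.
- Center $0$ has two members with valuation $e_1$. It bids $2$ on item $1$.
- For $j=2,\dots,\ell$, center $j$ has two members with valuation $\sqrt{1-\epsilon^2}\,e_1+\epsilon e_j$. It bids $2$ on item $j$.
- For $j=2,\dots,\ell$, a further center has one member with valuation $e_j$. It bids $1$ on item $j$.

There are no ties for a highest bid, and every center bids exactly its budget.

Center $1$ faces a bid of $2$ on every item, so it can be a highest bidder on at most one item without exceeding its budget. It already wins one. No other center can afford item $1$, and each center $j\ge2$ already wins the only other item it values. The one-member centers cannot afford any item. The bids therefore form a pure Nash equilibrium.

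The sum of utilities is $1/\sqrt\ell+(\ell-1)\epsilon$. Every item has value $1$ for some individual, so the optimal sum is $\ell$. The ratio tends to $\ell^{3/2}$ as $\epsilon\to0$. ∎
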